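# A SHORT CONVERGENCE PROOF FOR DISCRETE PENALIZED GRADIENT METHODS IN SEMILINEAR PARABOLIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Chryssoverghi's convergence theorem for penalized gradient methods applied to Crank-Nicolson finite element discretizations of semilinear parabolic control problems with integral state constraints. As in the original, the control set is compact and convex, the elliptic operator is symmetric and time-independent, the initial state lies in $H_0^1$, and the data satisfy Lipschitz and growth conditions. If the multipliers stay bounded, accumulation points of the generated controls are admissible and extremal, in the discrete, weak classical or weak relaxed sense. The proof rests on one energy estimate and Rellich's theorem, and does not need the original condition $\Delta t\le Ch^2$. For relaxed accumulation points we impose the bound on the spatial gradient of the discrete controls that was originally listed as optional. An example shows that the assertion is false without it.

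**Key Words.** Optimal control, semilinear parabolic equations, Crank-Nicolson scheme, penalized gradient projection method, relaxed controls.

## 1. Introduction

We consider a possibly nonconvex distributed control problem for a semilinear parabolic equation, with a compact convex control set and finitely many integral state constraints. In [3], Chryssoverghi discretizes this problem by linear finite elements and the midpoint scheme, with piecewise bilinear controls. He then applies a penalized gradient method, either on a fixed mesh or on meshes refined during the iterations. His main result, Theorem 5.1 of [3], states that accumulation points are admissible and extremal when the multipliers are bounded. It also states that the multipliers are bounded when the limit is admissible and the limit problem has no admissible abnormal extremal.

The proof in [3] starts from four stability estimates, the last of which requires an inverse inequality and the condition $\Delta t\le Ch^2$. It continues with a Fourier transform estimate in time and a fractional compactness theorem, both from [12], and with limit passages from [2], [4]. The argument is repeated for the adjoint, and the four parts of the theorem are then treated in turn.

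Our proof is shorter for three reasons. First, the scheme in [3] has a symmetric, time-independent elliptic form and an initial state in $H_0^1$. Testing it with the time difference therefore bounds the discrete solution in $H^1$ of the space-time cylinder, and Rellich's theorem applies. One lemma then covers the state and the adjoint, with no relation between $\Delta t$ and $h$. Second, a strong limit is a relaxed limit, so the nonlinear terms are passed to the limit only once, by dominated convergence. Third, we remove the projection parameter and normalize the multipliers before taking limits, so that all four parts follow from one inequality. No lemma of [3] is used. The limit theorems for optimal and extremal discrete controls, Theorems 4.1 and 4.2 of [3], come out as a corollary.

One point of the original statement has to be corrected. In [3], a bound $|\nabla_xw|\le c_x$ on the discrete controls is optional. The assertions on strong limits and on a fixed mesh hold with or without it, and we prove them in both cases. We prove extremality of relaxed limits when the bound is imposed, or when the controls are blockwise constant. Without the bound this assertion is false: Section 6 gives a counterexample, with a two-component control, for every value of the projection parameter.

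The individual tools are known. Testing with the time difference is a classical device (see [13], and [9] for stability estimates for Crank-Nicolson schemes in linear control problems). The adjoint with averaged coefficients in Lemma 3.1 is of the kind used in [11]. Normalizing penalty multipliers goes back at least to [8], and is used in [3] for the last part of the theorem. The analysis of the Armijo step is standard [10]. For related schemes with relaxed discrete controls, see [4], [5], [7]. For convergence of discontinuous Galerkin schemes by a discrete compactness theorem, see [1].

## 2. The continuous control problem

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedron, $I=(0,T)$, $Q=\Omega\times I$ and $V=H_0^1(\Omega)$. We write $(\cdot,\cdot)$, $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, add the index $Q$ for those of $L^2(Q)$, and write $\|\cdot\|_1$ for the $H^1(\Omega)$ norm. Let $a$ be a bounded symmetric bilinear form on $V$ with $a(v,v)\ge\alpha_0\|v\|_1^2$, $\alpha_0>0$. Let $y^0\in V$, and let $U\subset\mathbb R^{d'}$ be compact and convex.

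The functions $f,g_0,\dots,g_q$ of $(x,t,y,u)$ and their first derivatives in $y$ and $u$ are continuous on $\bar Q\times\mathbb R\times U$, or on each of finitely many closed time slabs. They satisfy

$$|f_y|\le L,\qquad |f|+|f_u|+|g_{my}|+|g_{mu}|\le C(1+|y|),\qquad |g_m|\le C(1+y^2).\tag{2.1}$$

These are the hypotheses of Sections 3–5 of [3]. A weaker bound on $f_u$, which the wording of [3] also permits, is covered in Remark 4.1.

Let $W$ be the set of measurable maps $Q\to U$ (*classical controls*). Let $R$ be the set of weakly measurable maps from $Q$ to the probability measures on $U$ (*relaxed controls*). We write $\Psi(x,t,r)=\int_U\Psi(x,t,u)\,r(x,t)(du)$. By definition, $r^n\to r$ in $R$ if

$$\int_Q\Psi(x,t,r^n)\,dxdt\to\int_Q\Psi(x,t,r)\,dxdt\qquad\text{for all }\Psi\in L^1(Q;C(U)).$$

The space $R$ is compact and metrizable [14]. We identify $w\in W$ with the Dirac control $\delta_w$. Then convergence in $L^2(Q)$ implies convergence in $R$, by dominated convergence along subsequences.

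A *source* is a function $F(x,t,s)$ that is measurable in $(x,t)$ and $L$-Lipschitz in $s\in\mathbb R$, with $F(\cdot,0)\in L^2(Q)$. For $\eta\in L^2(Q)$ we put $F(\eta)=F(\cdot,\eta(\cdot))$. It is classical that the problem

$$\langle y_t,v\rangle+a(y,v)=(F(y),v)\quad\forall v\in V,\ \text{a.e. in }I,\qquad y(0)=y^0,\tag{2.2}$$

has exactly one solution in $L^2(I;V)\cap H^1(I;V^*)$. The *state* $y=y_r$ is the solution for $F(x,t,s)=f(x,t,s,r)$. Set

$$G_m(r)=\int_Qg_m(x,t,y_r,r)\,dxdt.$$

A control is *admissible* if $G_m=0$ for $1\le m\le p$ and $G_m\le0$ for $p<m\le q$. The classical (resp. relaxed) problem is to minimize $G_0$ over the admissible controls in $W$ (resp. $R$).

The *adjoint* $z_m$ solves

$$-\langle z_t,v\rangle+a(z,v)=\big(zf_y(y,r)+g_{my}(y,r),v\big)\quad\forall v\in V,\qquad z(T)=0.$$

After the change $t\mapsto T-t$, this has the form (2.2) with zero initial value. Let $H_m(x,t,y,z,u)=zf+g_m$, and let $B$ be the set of Carathéodory functions $\phi:Q\times U\to U$. Define

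$$D_m(r,\phi)=\int_Q\int_UH_{mu}(x,t,y,z_m,u)\cdot[\phi(x,t,u)-u]\;r(x,t)(du)\,dxdt.$$

A *multiplier vector* is a $\mu\in\mathbb R^{q+1}$ with $\sum_{m=0}^q|\mu_m|=1$ and $\mu_m\ge0$ for $m=0$ and $m>p$. A control $r$ is *weakly extremal relaxed* if, for some multiplier vector,

$$\sum_{m=0}^q\mu_mD_m(r,\phi)\ge0\quad\forall\phi\in B,\qquad\mu_mG_m(r)=0\quad(m>p).\tag{2.3}$$

A control $w\in W$ is *weakly extremal classical* if (2.3) holds for $r=\delta_w$ and all $\phi$ independent of $u$, that is, $\phi=w'\in W$. The adjoint is linear in $g$, so these are the Hamiltonian conditions of [3] with $g=\sum\mu_mg_m$. An extremal is *abnormal* if one can take $\mu_0=0$.

## 3. The discrete control problems

Consider a regular family of triangulations of $\Omega$ into simplices, with mesh sizes $h_n\to0$. Let $V^n\subset V$ be the continuous piecewise affine functions. Every element of $V$ is a limit in $V$ of elements of $V^n$ [6].

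Divide $I$ into an even number $N=N(n)$ of intervals $I_j$ of length $\Delta t=\Delta t_n\to0$. We assume $L\Delta t<2$, the usual condition for solvability of the scheme. Let $\bar t(t)=\bar t_j$ be the midpoint of the interval $I_j$ containing $t$. A *cell* is the product of a simplex and a pair $I_{2k-1}\cup I_{2k}$.

The set $W_a^n$ of *discrete controls* consists of the $w\in W$ that, on each cell, are affine in $x$ and in $t$ separately and satisfy

$$|\partial_tw|\le c_t,\qquad|\nabla_xw|\le c_x.$$

Here $c_t<\infty$, and $c_x=\infty$ means that the second bound is omitted. The set $W_a^n$ is convex, compact and finite-dimensional, and it contains all cellwise constant elements of $W$. With $\bar w(x,t)=w(x,\bar t(t))$, we have

$$|w-\bar w|\le c_t\Delta t/2,\qquad\operatorname{osc}_{\rm cell}w\le c_xh_n+2c_t\Delta t.\tag{3.1}$$

The blockwise constant controls also allowed in [3] are covered by taking single intervals $I_j$ in the definition of a cell, and $c_x=c_t=0$.

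For $y_0,\dots,y_N\in V^n$, let $\bar y$ be the function equal to $\bar y_j=(y_{j-1}+y_j)/2$ on $I_j$. Given a source $F$ that equals $F_j(x,s)$ on $I_j$, the *midpoint scheme* is

$$\frac1{\Delta t}(y_j-y_{j-1},v)+a(\bar y_j,v)=(F_j(\bar y_j),v)\qquad\forall v\in V^n,\ j=1,\dots,N.\tag{3.2}$$

Write $y_j-y_{j-1}=2(\bar y_j-y_{j-1})$ and freeze the argument of $F_j$. This exhibits $\bar y_j$ as the fixed point of a contraction of $(V^n,\|\cdot\|)$, with constant $L\Delta t/2$. Hence (3.2) is uniquely solvable for given $y_0$, and the solution depends continuously on any parameter on which the right side depends continuously.

The *discrete state* of $w\in W_a^n$ solves (3.2) with source $f(x,\bar t,s,\bar w)$, where $y_0$ is the $H^1$ projection of $y^0$ onto $V^n$. The *discrete adjoint* $z_m$ solves the same scheme backward in time, from the final value $0$, with source

$$s\,f_y(x,\bar t,\bar y,\bar w)+g_{my}(x,\bar t,\bar y,\bar w).$$

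We set

$$G_m^n(w)=\int_Qg_m(x,\bar t,\bar y,\bar w)\,dxdt,\qquad DG_m^n(w,v-w)=\big(H_{mu}(x,\bar t,\bar y,\bar z_m,\bar w),\bar v-\bar w\big)_Q.$$

Given perturbations $\varepsilon_m^n$, a discrete control is *admissible* if $G_m^n=\varepsilon_m^n$ for $1\le m\le p$ and $G_m^n\le\varepsilon_m^n$ for $m>p$. It is *extremal* if, for some multiplier vector,

$$\sum_{m=0}^q\mu_mDG_m^n(w,v-w)\ge0\quad\forall v\in W_a^n,\qquad\mu_m[G_m^n(w)-\varepsilon_m^n]=0\quad(m>p).$$

**Lemma 3.1.** *For fixed $n$, the functions $G_m^n$ and $DG_m^n$ are continuous. Moreover, uniformly in $w,v\in W_a^n$,*

$$G_m^n(w+\alpha(v-w))=G_m^n(w)+\alpha\,DG_m^n(w,v-w)+o(\alpha)\qquad(\alpha\to0^+).$$

*Proof.* Continuity follows from the continuous dependence noted above. Drop the index $m$. Let $w,w'$ have states $y,y'$, and put $\xi=y'-y$. For a function $\psi$, let $[\psi]$ be the mean of $\psi(x,\bar t,\cdot,\cdot)$ over the segment from $(\bar y,\bar w)$ to $(\bar y',\bar w')$.

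Then $\xi_0=0$, and $\xi$ solves (3.2) with source $[f_y]s+[f_u]\cdot(\bar w'-\bar w)$. Let $\pi$ solve the backward scheme with $\pi_N=0$ and source $[f_y]s+[g_y]$. Test the first scheme with $\bar\pi_j$ and the second with $\bar\xi_j$, subtract, and sum over $j$. The terms containing $a$ and $[f_y]$ cancel. The terms

$$(\xi_j-\xi_{j-1},\bar\pi_j)+(\pi_j-\pi_{j-1},\bar\xi_j)=(\xi_j,\pi_j)-(\xi_{j-1},\pi_{j-1})$$

sum to zero. Thus $([g_y],\bar\xi)_Q=(\bar\pi[f_u],\bar w'-\bar w)_Q$, and so

$$G^n(w')-G^n(w)=([g_y],\bar\xi)_Q+([g_u],\bar w'-\bar w)_Q=\big(\bar\pi[f_u]+[g_u],\,\bar w'-\bar w\big)_Q.$$

The function $\bar\pi[f_u]+[g_u]\in L^2(Q)$ depends continuously, hence uniformly continuously, on $(w,w')\in W_a^n\times W_a^n$. For $w'=w$ it equals $H_u(x,\bar t,\bar y,\bar z,\bar w)$. Take $w'=w+\alpha(v-w)$. $\square$

## 4. Passage to the limit

In this section $n\to\infty$ along any subsequence.

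**Lemma 4.1.** *Let $y^n$ solve (3.2) with source $F^n$, where $y_0^n\to y^0$ in $V$. Let $F$ be a source such that $F^n(\eta)\to F(\eta)$ weakly in $L^2(Q)$ for every $\eta\in L^2(Q)$. Then $\bar y^n$ converges strongly in $L^2(Q)$ to the solution of (2.2).*

*Proof.* Put $p_j=(y_j-y_{j-1})/\Delta t$ and $A_j=a(y_j,y_j)$, and take $v=2\Delta t\,p_j$ in (3.2). By the symmetry of $a$,

$$2\Delta t\|p_j\|^2+A_j-A_{j-1}=2\Delta t\,(F_j^n(\bar y_j),p_j)\le\Delta t\|p_j\|^2+\Delta t\|F_j^n(\bar y_j)\|^2.$$

With $\kappa=L^2/\alpha_0$, the Lipschitz condition gives

$$\Delta t\|p_j\|^2+A_j-A_{j-1}\le2\Delta t\|F_j^n(0)\|^2+\kappa\Delta t\,(A_j+A_{j-1}).\tag{4.1}$$

Once $\kappa\Delta t\le1/2$, it follows that $A_j\le(1+4\kappa\Delta t)A_{j-1}+4\Delta t\|F_j^n(0)\|^2$. Hence

$$A_j\le e^{4\kappa T}\big(A_0+4\|F^n(0)\|_Q^2\big).$$

The right side is bounded, because $F^n(0)$ converges weakly. Summing (4.1) then bounds $\Delta t\sum_j\|p_j\|^2$.

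Let $\hat y^n$ be the piecewise linear interpolant of the $y_j$ in time. We have shown that $\hat y^n$ is bounded in $H^1(Q)$ and that $\bar y^n$ is bounded in $L^2(I;V)$. Also,

$$\|\hat y^n-\bar y^n\|_Q\le\Delta t\,\|\partial_t\hat y^n\|_Q\to0.$$

By Rellich's theorem, the embedding $H^1(Q)\subset L^2(Q)$ is compact. So every subsequence has a further subsequence along which $\hat y^n\to y$ weakly in $H^1(Q)$, and $\bar y^n\to y$ strongly in $L^2(Q)$ and weakly in $L^2(I;V)$. Since $\|F^n(\bar y^n)-F^n(y)\|_Q\le L\|\bar y^n-y\|_Q$, we get $F^n(\bar y^n)\to F(y)$ weakly.

Let $\theta\in L^2(I)$, and let $v^n\in V^n$ converge to $v$ in $V$. The scheme gives

$$\int_I\theta\,\big[(\partial_t\hat y^n,v^n)+a(\bar y^n,v^n)-(F^n(\bar y^n),v^n)\big]\,dt=0.$$

In the limit we obtain the equation in (2.2). The trace at $t=0$ is weakly continuous on $H^1(Q)$, so $y(0)=y^0$. By uniqueness, the whole sequence converges. $\square$

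**Lemma 4.2.** *Let $w^n\in W_a^n$ and $w^n\to r$ in $R$. Then $G_m^n(w^n)\to G_m(r)$. If also $\phi\in B$, $v^n\in W_a^n$ and $v^n-\phi(\cdot,w^n)\to0$ in $L^1(Q)$, then*

$$DG_m^n(w^n,v^n-w^n)\to D_m(r,\phi).$$

*Proof.* Let $\Psi\in L^1(Q;C(U))$, and let $\psi^n$ be measurable functions on $Q$ dominated by one integrable function. Dominated convergence and the definition of convergence in $R$ give

$$\psi^n-\Psi(\cdot,w^n)\to0\ \text{ a.e.}\quad\Longrightarrow\quad\int_Q\psi^n\to\int_Q\Psi(\cdot,r).\tag{4.2}$$

We apply this four times. Each time, domination comes from (2.1). Convergence a.e. comes from $\bar t\to t$, from $\bar w^n-w^n\to0$ (see (3.1)), and from the uniform continuity of the data on compact sets. It suffices to prove the lemma along a subsequence of any given subsequence, so we may assume that sequences converging in $L^2(Q)$ converge a.e. and have a common majorant in $L^2(Q)$. Likewise, we may assume $v^n-\phi(\cdot,w^n)\to0$ a.e. Let $\eta,\theta\in L^2(Q)$ be arbitrary.

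First take $\psi^n=\theta f(x,\bar t,\eta,\bar w^n)$. Then (4.2) is the hypothesis of Lemma 4.1 for the state equation, so $\bar y^n\to y=y_r$ in $L^2(Q)$.

Next, $\psi^n=g_m(x,\bar t,\bar y^n,\bar w^n)$ gives $G_m^n(w^n)\to G_m(r)$.

Third, take $\psi^n=\theta\,(\eta f_y+g_{my})(x,\bar t,\bar y^n,\bar w^n)$. Then (4.2) is the hypothesis of Lemma 4.1 for the time-reversed adjoint equation, so $\bar z_m^n\to z_m$ in $L^2(Q)$.

Finally, take

$$\psi^n=H_{mu}(x,\bar t,\bar y^n,\bar z_m^n,\bar w^n)\cdot(\bar v^n-\bar w^n),\qquad\Psi=H_{mu}(x,t,y,z_m,u)\cdot[\phi(x,t,u)-u].$$

This gives the last assertion. $\square$

**Theorem 4.1.** *Let $w^n\in W_a^n$ and $w^n\to r$ in $R$. Suppose that $\mu^n\to\mu$ in $\mathbb R^{q+1}$, that $\omega_n\to0$, and that*

$$\sum_{m=0}^q\mu_m^nDG_m^n(w^n,v-w^n)\ge-\omega_n\qquad\forall v\in W_a^n.$$

*Then $\sum_m\mu_mD_m(r,\phi)\ge0$ for every $\phi\in B$ independent of $u$. If $c_x<\infty$, this holds for every $\phi\in B$.*

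*Proof.* Let $P^n$ denote averaging in $(x,t)$ over cells. Then $P^n\phi\to\phi$ in $L^1(Q;C(U)^{d'})$, because $P^n$ has norm one and the convergence is clear on the dense set of continuous functions. Put

$$v^n=(P^n\phi)(\cdot,P^nw^n).$$

This function is cellwise constant, and it takes values in $U$ by convexity. Hence $v^n\in W_a^n$. Moreover,

$$|v^n-\phi(\cdot,w^n)|\le\max_U|P^n\phi-\phi|+|\phi(\cdot,P^nw^n)-\phi(\cdot,w^n)|.$$

The last term vanishes if $\phi$ is independent of $u$. If $c_x<\infty$, it is bounded and tends to zero a.e., by (3.1). In both cases Lemma 4.2 applies, and we pass to the limit in the inequality with $v=v^n$. $\square$

**Remark 4.1.** The majorant of $f_u$ is absent from the list of those taken constant in [3]. Read literally, [3] assumes only $|f_u|\le\zeta(x,t)+C|y|$ with $\zeta\in L^2(Q)$. Theorem 4.1, and with it all that follows, remains true in this case.

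Indeed, the bound on $f_u$ served only to dominate the last $\psi^n$ in Lemma 4.2. Let $Y^n$ be the cellwise supremum of $|\bar y^n|$. By equivalence of norms on a reference cell,

$$\big\|Y^n-|P^n\bar y^n|\big\|_Q\le C\|\bar y^n-P^n\bar y^n\|_Q\to0.$$

So $Y^n\to|y|$ in $L^2(Q)$, and a.e. along a subsequence. Fix $k$ such that $\{|y|=k\}$ is a null set, and replace $v^n$ by $w^n$ on the cells where $Y^n>k$. The new control still lies in $W_a^n$, and on the remaining cells $f_u$ is bounded uniformly in $n$ by continuity. Then (4.2) gives the required inequality with the integrals restricted to $\{|y|<k\}$. Let $k\to\infty$.

**Corollary 4.1.** *Suppose that $\varepsilon_m^n\to0$.*

*(a) Let $w^n$ be admissible and extremal for the $n$-th discrete problem. Every strong accumulation point is admissible and weakly extremal classical. If $c_x<\infty$, every relaxed accumulation point is admissible and weakly extremal relaxed.*

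*(b) Replace the discrete equality constraints by $|G_m^n|\le\varepsilon_m^n$. Suppose that some admissible discrete controls $\tilde w^n$ converge in $L^2(Q)$ (resp. in $R$) to an optimal classical (resp. relaxed) control. If $w^n$ minimizes $G_0^n$ over the admissible discrete controls, then every strong (resp. relaxed) accumulation point of $(w^n)$ is optimal for the classical (resp. relaxed) problem.*

*Proof.* The constraints pass to the limit by Lemma 4.2. In (a), extract convergent multiplier vectors, and use Theorem 4.1 for the inequality and Lemma 4.2 for transversality. In (b), pass to the limit in $G_0^n(w^n)\le G_0^n(\tilde w^n)$. $\square$

## 5. Convergence of the penalized gradient methods

The algorithm of [3] proceeds in stages $l=1,2,\dots$ and has two versions.

In *Version A*, $n$ is fixed and $\tilde G_m^n=G_m^n-\varepsilon_m^n$. In *Version B*, $n$ increases by one after each stage, the meshes are nested so that $W_a^n\subset W_a^{n+1}$, and $\tilde G_m^n=G_m^n$.

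Fix $\gamma\ge0$ and $b,c\in(0,1)$. Choose $\zeta_k\in(0,1]$, positive tolerances $\beta^l\downarrow0$, and nonnegative penalty parameters $M_m^l\uparrow\infty$. Put

$$J^l=G_0^n+\frac12\sum_{m=1}^pM_m^l(\tilde G_m^n)^2+\frac12\sum_{m=p+1}^qM_m^l\max(0,\tilde G_m^n)^2.$$

**Algorithm**

*Step 1.* Choose $n$ and $w_0\in W_a^n$. Set $k=0$, $l=1$.

*Step 2.* Let $e_k$ be the minimum over $v\in W_a^n$ of
$$DJ^l(w_k,v-w_k)+\frac\gamma2\|\bar v-\bar w_k\|_Q^2,$$
and let $v_k$ be a minimizer.

*Step 3.* If $|e_k|\le\beta^l$, record $w^l=w_k$, increase $l$ by one (and also $n$ in Version B), and return to Step 2.

*Step 4.* Let $\alpha_k$ be the largest number $\alpha\in(0,1]$ of the form $c^s\zeta_k$, $s\in\mathbb Z$, such that
$$J^l(w_k+\alpha(v_k-w_k))-J^l(w_k)\le\alpha be_k.$$

*Step 5.* Put $w_{k+1}=w_k+\alpha_k(v_k-w_k)$, increase $k$ by one, and return to Step 2.

The *multipliers* are $\lambda_0^l=1$ and

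$$\lambda_m^l=M_m^l\tilde G_m^n(w^l)\quad(1\le m\le p),\qquad\lambda_m^l=M_m^l\max(0,\tilde G_m^n(w^l))\quad(m>p).$$

**Theorem 5.1.** *Under the assumptions of Sections 2 and 3, every stage ends after finitely many iterations. Consider a subsequence of $(w^l)$.*

*(i) In Version B with $c_x<\infty$, suppose that it converges to $r$ in $R$. If its multipliers are bounded, then $r$ is admissible and weakly extremal relaxed.*

*(ii) In Version B, suppose that it converges to $w$ strongly in $L^2(Q)$. If its multipliers are bounded, then $w$ is admissible and weakly extremal classical.*

*(iii) In Version A, suppose that it converges to $w\in W_a^n$. If its multipliers are bounded, then $w$ is admissible and extremal for the discrete problem.*

*(iv) In any of these three convergence situations, suppose that the limit is admissible and that the limit problem has no admissible abnormal extremal of the corresponding kind. Then the multipliers are bounded and the limit is extremal.*

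*Proof.* We first show that each stage ends. Since $J^l$ is a $C^1$ function of $G_0^n,\dots,G_q^n$, it has the uniform expansion of Lemma 3.1. Choose $\bar\alpha\in(0,1]$ so that the remainder is at most $\alpha(1-b)\beta^l$ for $\alpha\le\bar\alpha$.

We have $DJ^l(w_k,v_k-w_k)\le e_k\le0$. Hence, as long as $|e_k|>\beta^l$,

$$J^l(w_k+\alpha(v_k-w_k))-J^l(w_k)\le\alpha\,[e_k+(1-b)\beta^l]\le\alpha be_k\qquad(0<\alpha\le\bar\alpha).$$

So $\alpha_k$ exists, $\alpha_k\ge c\bar\alpha$, and each iteration lowers $J^l$ by at least $bc\bar\alpha\beta^l$. Since $J^l$ is bounded on $W_a^n$, the stage ends.

Next, let $v\in W_a^n$, $\theta\in(0,1]$ and $\Delta=|Q|(\operatorname{diam}U)^2$. Using $w^l+\theta(v-w^l)$ as a competitor in Step 2, we get

$$-\beta^l\le\theta\,DJ^l(w^l,v-w^l)+\gamma\theta^2\Delta/2.$$

By the chain rule, $DJ^l=\sum_m\lambda_m^lDG_m^n$ at $w^l$. For large $l$, take $\theta=\sqrt{\beta^l}$ and divide by $\theta\Lambda^l$, where $\Lambda^l=\sum_m|\lambda_m^l|\ge1$. The multiplier vectors $\mu^l=\lambda^l/\Lambda^l$ then satisfy

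$$\sum_{m=0}^q\mu_m^lDG_m^n(w^l,v-w^l)\ge-(1+\gamma\Delta/2)\sqrt{\beta^l}\qquad\forall v\in W_a^n.\tag{5.1}$$

Now consider a convergent subsequence as in (i), (ii) or (iii). By Lemma 4.2 or Lemma 3.1, $\tilde G_m^n(w^l)$ tends to the value $\Gamma_m$ of the $m$-th constraint functional at the limit control.

Let $\mu$ be any accumulation point of $(\mu^l)$ along this subsequence. Then (5.1) yields the inequality in the definition of extremality, with multiplier vector $\mu$. In (i) and (ii) this is Theorem 4.1, and in (iii) it is the continuity of $DG_m^n$. If $m>p$ and $\Gamma_m<0$, then $\lambda_m^l=0$ for large $l$, so $\mu_m=0$. Therefore *the limit control, if admissible, is extremal with multiplier vector $\mu$.*

If the multipliers are bounded, then $\lambda_m^l/M_m^l\to0$ for $m\ge1$. This says that $\Gamma_m=0$ for $m\le p$ and $\max(0,\Gamma_m)=0$ for $m>p$. The limit is thus admissible, which proves (i)–(iii).

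If they are unbounded, we can choose $\mu$ with $\mu_0=\lim1/\Lambda^l=0$. An admissible limit is then an abnormal extremal, which proves (iv). $\square$

## 6. Examples

The proof of (i) in [3] tests the discrete inequality with a nonlinear function of $\bar w^n$, which need not be a discrete control. The following examples show that this cannot be repaired when $c_x=\infty$. They play no part in the proofs above.

Let $\Omega=I=(0,1)$, $a(y,v)=(y_x,v_x)$, $f=0$ and $y^0=0$, with no state constraints. Use uniform meshes with $h_n=2^{-n}$ and $\Delta t_n=4^{-n}$, $n\ge1$, and take $c_x=\infty$. The *rise* $\rho(v)$ of an affine function on an element is its right end value minus its left end value. Let $s^n$ be the sawtooth that rises from $-1$ to $1$ on each element.

**a) Discrete extremals.** Let $U=[-1,1]$ and $g_0=u^3-u$. On each element, $H_{0u}=3(s^n)^2-1$ is orthogonal to the affine functions, so $s^n$ is a discrete extremal. It converges in $R$ to the uniform distribution $r$ on $U$. For $\phi=1-2u^2$ we find $D_0(r,\phi)=-8/15$. Thus the relaxed assertion of Corollary 4.1(a) fails without the gradient bound.

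**b) Iterates of the algorithm.** Fix any $\gamma\ge0$, and any $b,c,\zeta_k$. Let

$$U=[-1,1]\times[0,1],\qquad g_0=\ell(x,t)u_1+\sigma(u_1)u_2.$$

Here $\sigma$ is smooth, $|\sigma|\le1$, $\sigma(0)<0$, and $\sigma=1$ outside $[-\frac1{20},\frac1{20}]$. If $w_1$ is affine on an element $E$ with rise at least $3/4$, then $\sigma(w_1)\ne1$ on at most a fraction $2/15$ of $E$. So every affine $v\ge0$, $v\not\equiv0$, satisfies

$$\int_E\sigma(w_1)v\,dx\ge\Big(\frac12-\frac4{15}\Big)h_n\max_Ev>0.\tag{6.1}$$

To define $\ell$, take a compact set $K\subset I$ of irrational numbers with positive measure. Call a pair of time intervals, and each cell over it, *marked* if the pair meets $K$. Let $Z_n$ be the set of midpoints $\bar t_j$ in the marked pairs of level $n$. The sets $Z_n$ are finite, pairwise disjoint, disjoint from $K$, and within distance $2\Delta t_n$ of $K$. Hence $Z=K\cup\bigcup_nZ_n$ is closed, and the points of each $Z_n$ are isolated in $Z$. Put

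$$\ell(x,t)=0\quad(t\in K),\qquad\ell(x,t)=2^{-n}\sin(2\pi x/h_n)\quad(t\in Z_n).$$

This function is continuous on $\bar\Omega\times Z$, and we extend it continuously to $\bar Q$ by Tietze's theorem. For $t\in Z_n$ and $v$ affine on an element $E$, we have $\int_E\ell v\,dx=-\kappa_n\rho(v)$, where $\kappa_n=2^{-n}h_n/2\pi$.

Start Version B at $n=1$ from the control $(s^1,0)$. We claim that, for suitable $\beta^l$, every iterate $w=(w_1,w_2)$ has the following property:

(P) On each marked cell, $w$ is independent of $t$, $w_2=0$, and $\rho(w_1)\ge3/4$.

The minimization in Step 2 splits over the cells. Under (P), each of the two time intervals of a marked cell contributes $\Delta t\,\Theta(v)$, where $v:E\to U$ is the value of the competitor at the midpoint and

$$\Theta(v)=-\kappa_n\,\rho(v_1-w_1)+\int_E\sigma(w_1)v_2\,dx+\frac\gamma2\int_E|v-w|^2dx.$$

This function has a unique minimizer $v^*$ among affine maps $E\to U$. For $\gamma>0$ this follows from strict convexity, and for $\gamma=0$ the minimizer is $(s^n,0)$. So Step 2 selects the time-independent control $v^*$ on the cell. By (6.1), $v_2^*=0$. Since $\Theta(v^*)\le\Theta(w)=0$, we also have $\rho(v_1^*)\ge\rho(w_1)$. Thus Step 5 preserves (P).

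If $\rho(w_1)<3/2$ on some marked cell, then

$$\Theta\big(w+\theta((s^n,0)-w)\big)\le-\theta\kappa_n/2+2\gamma\theta^2h_n\qquad(0<\theta\le1).$$

Taking $\theta$ small gives $e_k\le-\epsilon_n$, with $\epsilon_n>0$ depending only on $n$ and $\gamma$. Choose $\beta^n\downarrow0$ with $\beta^n<\epsilon_n$. Then the recorded control $w^n$ has rise at least $3/2$ on every marked cell. Refinement halves the rise, and each marked cell of level $n+1$ lies in a marked cell of level $n$. So (P) persists, which proves the claim.

Finally, let $\sigma^-=\max(0,-\sigma)$, let $\chi_K$ be the indicator of $K$, and take

$$\phi(x,t,u)=\big(u_1,\ u_2+\chi_K(t)(1-u_2)\sigma^-(u_1)\big)\in U.$$

Then $H_{0u}\cdot(\phi-u)=-\chi_K(t)(1-u_2)\sigma^-(u_1)^2$. For $t\in K$ we have $w_2^n=0$, and on each element $w_1^n$ covers $[-\frac12,\frac12]$ with rise at most $2$. Hence every relaxed accumulation point $r$ of $(w^n)$ satisfies

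$$D_0(r,\phi)\le-\frac{|K|}2\int_{\mathbb R}\sigma^-(u)^2\,du<0.$$

There are no constraint multipliers, yet $r$ is not weakly extremal relaxed. The hypothesis $c_x<\infty$ therefore cannot be dropped from Theorem 5.1(i), even when $\Delta t=h^2$.
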